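# On Optimal Dictionaries for One-Step Decoding of Superposition Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A *one-step estimate* reads sparse features from a superposition code by thresholding one inner product per feature. Its cost is well understood for random dictionaries, and it has been conjectured that no other dictionary does appreciably better. We determine the cost for the best dictionary. Suppose that $N$ features with unit-norm codewords are active independently, $k$ of them on average. We prove that a false-positive rate of $e^{-A}$ and a miss rate of $e^{-B}$ take, asymptotically, exactly
$$k\,\min\{2(\sqrt A+\sqrt B)^2,\ c_0A\}$$
dimensions, where $c_0\approx6.177$. For error-free decoding, dense random dictionaries are therefore optimal up to $k\approx N^{0.574}$ and suboptimal beyond it. The geometry changes abruptly at that point: past it, every optimal dictionary has the overlap statistics of a sparse binary code.

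## 1. Introduction

A layer of a neural network may represent many more features than it has neurons. In the usual model, each feature has a direction $f_i$, called its codeword, and the layer stores the sum of the codewords of the active features (Elhage et al., 2022). This sum is a **superposition code**, and the list of codewords is its dictionary. The cheapest way to read a feature is to threshold the inner product of the code with its codeword. Autoencoders with tied weights work in this way.

How many dimensions does such a readout cost? (Anonymous, n.d.) posed this as a question about bitrates. For a random sign dictionary with $k$ of $N$ features active, that work proves that about $8k\ln N$ dimensions suffice. It conjectures that optimizing over unit-norm dictionaries gives essentially no improvement when the dimension is much smaller than $N$. Networks learn their dictionaries, so the conjecture determines whether calculations for random dictionaries describe a real limitation of the readout.

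Sharp results are available for Gaussian dictionaries (Fletcher et al., 2009; Li et al., 2026), and further recovery guarantees appear in (Ivanitskiy et al., 2026) and (Vompa, 2026). The lower bounds we know of for *arbitrary* dictionaries concern other criteria. (Garg et al., 2026) requires success on every sparse input, which makes the dimension nearly quadratic in $k$. The bound of (Welch, 1974), applied to learned codes by (Borobia et al., 2026), controls the mean squared overlap between codewords. Rare decoding errors depend on more than this mean square, as we will see.

## 2. Contributions

We solve the optimization problem over dictionaries to first order.

1. We find the least dimension that permits given false-positive and miss exponents. The lower bound covers every unit-norm dictionary and every choice of thresholds, with no assumption of randomness or incoherence. (See Theorem 1.)

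2. For error-free decoding with $k=N^\theta$, we deduce that dense random dictionaries are optimal exactly when $\theta\le\theta_0\approx0.574$. (See Corollary 1.)

3. We describe the overlaps of all optimal dictionaries on both sides of $\theta_0$. Below it, almost all squared overlap comes from overlaps of size $o(1/\ln N)$. Above it, almost all comes from a single positive value, about $0.797/\ln N$. (See Theorem 2.)

The two constructions that attain the optimum are classical. The new results are the matching lower bound and the description of optimal dictionaries.

As in (Anonymous, n.d.), codewords have unit norm and serve as their own filters. Our model differs in two respects. Features are active independently rather than in a set of fixed size, and we count expected errors rather than the probability of making any error.

## 3. Decoding with an Arbitrary Dictionary

Let $f_1,\dots,f_N\in\mathbb R^d$ be unit vectors, with **overlaps** $M_{ij}=\langle f_i,f_j\rangle$. Let $Y_1,\dots,Y_N$ be independent Bernoulli variables of mean $p=k/N$, and let $X=\sum_jY_jf_j$. Then
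$$\langle f_i,X\rangle=Y_i+\xi_i,\qquad \xi_i=\sum_{j\ne i}Y_jM_{ij}.$$
The decoder declares feature $i$ active when $\langle f_i,X\rangle\ge\tau_i$. Its false-positive and miss rates are
$$\mathrm{FP}=\frac1N\sum_i\mathrm P(\xi_i\ge\tau_i),\qquad \mathrm{FN}=\frac1N\sum_i\mathrm P(\xi_i<\tau_i-1).$$
The expected number of errors is $(N-k)\,\mathrm{FP}+k\,\mathrm{FN}$.

**Definition 1.** *A dictionary is **$(A,B)$-reliable** if some thresholds give $\mathrm{FP}\le e^{-A}$ and $\mathrm{FN}\le e^{-B}$. We write $d^*=d^*(N,k,A,B)$ for the least dimension of such a dictionary.*

**Question 1.** *How large is $d^*$, and which dictionaries attain it?*

All limits are taken along sequences of parameters satisfying
$$A\to\infty,\qquad B\to\infty,\qquad A=o(k),\qquad pA^2\to0.\tag{1}$$
Inequalities in asymptotic arguments are asserted sufficiently far along the sequence.

We proceed in five parts.

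- Section 3.1 states the value of $d^*$ and the resulting bitrates.
- Section 3.2 gives two dictionaries that attain it.
- Section 3.3 turns reliability into a constraint on each codeword.
- Section 3.4 combines these constraints into the lower bound.
- Section 3.5 describes the optimal dictionaries.

### 3.1. The Optimal Dimension

The function $\lambda(\lambda-1-\ln\lambda)$ has a unique maximizer $\lambda_0\approx0.2032$ on $(0,1)$, determined by $\ln\lambda_0=2\lambda_0-2$. Its maximum value is $\lambda_0(1-\lambda_0)$. Define
$$c_0=\frac1{\lambda_0(1-\lambda_0)}\approx6.177,\qquad \theta_0=\left(\sqrt{c_0/2}-1\right)^2\approx0.5736.$$

**Theorem 1.** *Under (1),*
$$d^*=(1+o(1))\,k\Lambda,\qquad\text{where}\quad\Lambda=\min\left\{2(\sqrt A+\sqrt B)^2,\ c_0A\right\}.$$

To keep the expected number of errors below $\epsilon$, it is necessary to have $A=\ln((N-k)/\epsilon)$ and $B=\ln(k/\epsilon)$. The same exponents with $\epsilon/2$ are sufficient. This gives the cost of error-free decoding.

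**Corollary 1.** *Suppose $\ln k/\ln N\to\theta\in[0,1]$, $\ln N=o(k)$ and $k=o(N/\ln^2N)$. For fixed $\epsilon>0$, the least dimension permitting at most $\epsilon$ expected errors is*
$$(1+o(1))\min\left\{2(1+\sqrt\theta)^2,\ c_0\right\}k\ln N.$$

The entropy of $Y$ is $(1+o(1))\,k\log_2(N/k)$ bits, so we obtain the following values.

| $\theta$ | 0 | 0.2 | 0.4 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|---|---|
| Dense constant $2(1+\sqrt\theta)^2$ | 2 | 4.19 | 5.33 | 6.30 | 7.18 | 8 |
| Optimal $d/(k\ln N)$ | 2 | 4.19 | 5.33 | 6.18 | 6.18 | 6.18 |
| Optimal dimensions per bit | 1.39 | 3.63 | 6.16 | 10.7 | 21.4 | $\infty$ |

The last column confirms, for every dictionary in our model, the prediction of (Anonymous, n.d.) that the bitrate vanishes as $\theta\to1$. This loss disappears if we tolerate a small fraction of errors.

**Corollary 2.** *Suppose $k/N\to0$ and $\ln(N/k)=o(k)$. Decoding with $o(k)$ expected errors is possible with $2\ln2+o(1)$ dimensions per bit, and requires at least $2\ln 2-o(1)$.*

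For necessity, $o(k)$ errors imply $(A,B)$-reliability with $A=\ln(N/k)$ and some $B\to\infty$, and we always have $\Lambda\ge2A$. For sufficiency, take $B=\sqrt{\ln(N/k)}$ and $A=\ln(N/k)+B$.

The proofs use the notation
$$B_0=\min\{B,\theta_0A\},\qquad a=\sqrt{2A/\Lambda},\qquad b=\sqrt{2B_0/\Lambda},\qquad\gamma=\frac{a-b}3.$$
Since $\Lambda=2(\sqrt A+\sqrt{B_0})^2$, we have $a+b=1$. Moreover $a\ge a_0$, where $a_0=\sqrt{2/c_0}\approx0.569$, so $\gamma>0$.

### 3.2. Two Dictionaries

A **dense dictionary** has independent uniform entries $\pm d^{-1/2}$. A **sparse dictionary** divides its coordinates into $r$ blocks of size $m$. Each of its codewords has one entry $r^{-1/2}$ in each block, placed uniformly and independently, and zeros elsewhere.

The sparse construction is an additive Bloom filter (Bloom, 1970; Clarkson et al., 2023). Poisson tail estimates like the one below are familiar from sparse associative memories (Gripon et al., 2016).

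**Proposition 1.** *Under (1), $d^*\le(1+o(1))k\Lambda$.*

*Proof.* Fix $\delta>0$. Probabilities in this proof include the choice of dictionary.

If $B\le\theta_0A$, use a dense dictionary with $d=\lceil(1+\delta)k\Lambda\rceil$ and all thresholds equal to $a$. For $|u|\le\Lambda=o(k)$,
$$\mathrm Ee^{u\xi_i}\le\exp\left(k(e^{u^2/2d}-1)\right)=\exp\left(\frac{(1+o(1))u^2}{2(1+\delta)\Lambda}\right).$$
Chernoff bounds with $u=a\Lambda$ and $u=-b\Lambda$ give $\mathrm E[e^A\mathrm{FP}+e^B\mathrm{FN}]\to0$. Some realization is therefore reliable.

If $B>\theta_0A$, use a sparse dictionary with $m=\lceil k/\lambda_0\rceil$, $r=\lceil(1+\delta)\lambda_0c_0A\rceil$ and all thresholds equal to $1$. There are no misses, since $\xi_i\ge0$. Given $f_i$, the variables $rM_{ij}$ for $j\ne i$ are independent binomials with parameters $(r,1/m)$. Hence
$$\mathrm E\lambda_0^{-r\xi_i}\le\exp\left(k(e^{r(1-\lambda_0)/k}-1)\right)=e^{(1+o(1))r(1-\lambda_0)}.$$
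It follows that $\mathrm P(\xi_i\ge1)\le e^{-r(\lambda_0-1-\ln\lambda_0-o(1))}\le e^{-A}$. The dimension is $rm=(1+\delta+o(1))c_0kA$. $\square$

Both dictionaries have mean squared overlap $(1+o(1))/d$, which is the least that Welch's bound allows. Their reliabilities nevertheless differ, so a proof of optimality has to look beyond the second moment.

### 3.3. What Reliability Requires of One Codeword

Fix an $(A,B)$-reliable dictionary and its thresholds. Set
$$L=\min\{A,B\},\qquad K=\tfrac12\sqrt{\ln L},\qquad\varphi(x)=e^x-1-x.$$
Let $I$ be the set of indices satisfying
$$\mathrm P(\xi_i\ge\tau_i)\le Le^{-A},\qquad\mathrm P(\xi_i<\tau_i-1)\le Le^{-B}.$$
Markov's inequality gives $|I|\ge(1-2/L)N$. We write $i\sim j$, and call the overlap **small**, when $i\ne j$ and $|M_{ij}|\le K/A$.

On the small overlaps, Chernoff bounds are necessary as well as sufficient.

**Proposition 2.** *There is a sequence $\Gamma\ge1$ tending to $1$ with the following property. For every $i\in I$ and $B'\in[L/2,L]$, there are $u,v>0$ such that*
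$$p\sum_{j:\,j\sim i}\left(\frac{\varphi(uM_{ij})}u+\frac{\varphi(-vM_{ij})}v\right)+\frac Au+\frac{B'}v<\Gamma.\tag{2}$$

Large positive overlaps must be rare, since only a few of them are needed to cause a false positive.

**Proposition 3.** *Uniformly over $i\in I$,*
$$p\sum_{j\ne i:\,M_{ij}>K/A}M_{ij}^3=o(A^{-2}).$$

These are proved in Appendices A and B. We will need no estimate for large negative overlaps.

### 3.4. Why No Dictionary Does Better

Apply Proposition 2 with $B'=B_0$, and rescale by
$$y_{ij}=\Lambda M_{ij}/\Gamma,\qquad s=\Gamma u/\Lambda,\qquad t=\Gamma v/\Lambda.$$
Let $h(x)=2\varphi(x)/x^2$, with $h(0)=1$, and define
$$q=\frac{a^2}s+\frac{b^2}t,\qquad H(y)=s\,h(sy)+t\,h(-ty),\qquad R(y)=\frac{H(y)}{2-q}.\tag{3}$$
Multiplying (2) by $2/\Gamma$ gives $(p/\Lambda)\sum_{j\sim i}y_{ij}^2H(y_{ij})<2-q$. In particular $q<2$. Writing $R_i$ for the positive function $R$ belonging to $i\in I$, we get
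$$\frac p\Lambda\sum_{j:\,j\sim i}y_{ij}^2R_i(y_{ij})\le1.\tag{4}$$

Thus each codeword has a budget, and $R_i(y)$ is the price it pays per unit of squared overlap at the value $y$. If all prices were at least $1$, Welch's bound would finish the proof. However, negative overlaps can be much cheaper, because they give $\xi_i$ a thin upper tail.

A Gram matrix cannot have predominantly negative cubes. For any real weights $z_i$,
$$\sum_{i,j}z_iz_jM_{ij}^3=\Big\|\sum_iz_if_i^{\otimes3}\Big\|^2\ge0.\tag{5}$$
Such positivity constraints are standard in the theory of spherical codes (Delsarte et al., 1977). The difficulty here is that each codeword has its own prices. A dictionary might give its negative overlaps to the codewords that gain most from them, and its positive overlaps to those that lose least. The next inequality assigns each codeword a weight that excludes every such arrangement.

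**Proposition 4.** *Let $a\in[a_0,1)$ and $b=1-a$. Put $\nu(z)=\min\{5z-4,\ 2z-1\}$ and $y_0=1/\lambda_0$. For all $s,t>0$ with $q<2$, there is $z\in[0,5/2]$ such that*
$$R(y)\ge\begin{cases}1+\gamma z^2y+\omega_a(y)&\text{if }y\ge0,\\ 1+\gamma\nu(z)y+\omega_a(y)&\text{if }y\le0.\end{cases}$$
*Also $R(y)\ge y/240$. The function $\omega_a$ takes values in $[0,1]$ and does not depend on $(s,t)$. For each $\delta>0$, it has a positive lower bound on the set of $(a,y)$ with $|y|\ge\delta$ and $(a-a_0)+|y-y_0|\ge\delta$.*

The proof is in Appendix C. The function $\nu$ is chosen so that
$$\frac{\nu(z)+\nu(z')}2\le zz'\le\frac{z^2+z'^2}2\qquad\text{for }z,z'\in[0,5/2].\tag{6}$$
If $z$ and $z'$ lie on the same side of $1$, the left inequality follows from $(z-1)(z'-1)\ge0$. If $z\le1\le z'$, it follows from $(1-z)(5-2z')\ge0$.

*Proof of Theorem 1.* By Proposition 1, only the lower bound remains. For $i\in I$, let $z_i$ be the weight that Proposition 4 assigns to $R_i$. For $i,j\in I$, write $y=y_{ij}$ and define
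$$\Psi_{ij}=y^2\big(1+\omega_a(y)\big)+\left(\gamma z_iz_j+\frac2K\right)y^3.$$
We bound the sum of these terms in three parts. Note that $|y|\ge K$ unless $i\sim j$.

*Small overlaps.* Use the right side of (6) when $y\ge0$ and the left side when $y<0$. Proposition 4 then gives
$$\Psi_{ij}\le\left(1+\frac{480}K\right)y^2\,\frac{R_i(y)+R_j(y)}2.$$
By symmetry and (4), these terms sum to at most $(1+o(1))|I|\Lambda/p$.

*Large negative overlaps.* Here $\Psi_{ij}\le y^2(2-2|y|/K)\le0$.

*Large positive overlaps and the diagonal.* Here $\Psi_{ij}=O(y^3)$. By Proposition 3 and $pA^2\to0$, these terms sum to $o(|I|\Lambda/p)$.

The cubic terms of $\sum\Psi_{ij}$ have a nonnegative sum, by (5) with weights $z_i$ and with weights $1$. Dropping them leaves
$$\frac p{\Lambda|I|}\sum_{i,j\in I}y_{ij}^2\big(1+\omega_a(y_{ij})\big)\le1+o(1).\tag{7}$$

The matrix $(M_{ij})_{i,j\in I}$ has trace $|I|$ and rank at most $d$. Cauchy–Schwarz on its eigenvalues gives Welch's bound $\sum_{i,j\in I}M_{ij}^2\ge|I|^2/d$. Therefore
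$$\frac p{\Lambda|I|}\sum_{i,j\in I}y_{ij}^2\ge(1-o(1))\frac{k\Lambda}d.\tag{8}$$
Comparing (7) with (8) gives $d\ge(1-o(1))k\Lambda$. $\square$

### 3.5. What Do Optimal Dictionaries Look Like?

The term $\omega_a$ was not needed for the lower bound. It records which overlaps a dictionary can use without wasting dimensions. Define the **overlap profile** to be the measure
$$\pi=\frac d{N^2}\sum_{i,j\in I,\ i\ne j}M_{ij}^2\,\delta_{AM_{ij}},$$
where $\delta_x$ is a unit mass at $x$. The set $I$ omits only $o(N)$ codewords.

**Theorem 2.** *Assume (1) and $B/A\to\theta\in[0,\infty]$. For any sequence of $(A,B)$-reliable dictionaries with $d=(1+o(1))d^*$, the overlap profile converges weakly to*
$$\delta_0\quad\text{if }\theta<\theta_0,\qquad\qquad\delta_{1-\lambda_0}\quad\text{if }\theta>\theta_0.$$

Appendix D contains the proof. The overlap $(1-\lambda_0)/A$ is asymptotically that of two codewords in the optimal sparse dictionary that share one coordinate. The optimization problem is invariant under rotations and contains no sparsity penalty. Even so, above $\theta_0$ it forces the off-diagonal Gram matrix on $I$ to be close, in relative Frobenius norm, to a multiple of a sparse zero-one matrix.

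## 4. Conclusions and Future Work

In the model studied here, the conjectured optimality of random dictionaries holds on an exactly identified range. That range includes the sparsity exponent $\theta=0.4$ of the reference case $N=2^{20}$, $k=2^8$ in (Anonymous, n.d.). Within it, learning the dictionary cannot improve the leading constant. When misses must be sufficiently rare, learning can help, but only by moving to a different geometry. It would be interesting to look for this geometry in trained networks.

Our results are asymptotic, and the lower bound has a definite scope. It does not cover unequal norms, encoders untied from the dictionary, top-$k$ decoding, or sets of fixed size. It also concerns expected errors. When errors arrive in rare bursts, the probability of any error can have a different threshold (Li et al., 2026). We have not determined the optimal curve for these variants.

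## 5. Impact Statement

This is a mathematical study of an idealized model of neural representations. We foresee no direct societal effects.

## References

Anonymous. On bitrates of very sparse superposition codes. Manuscript submitted to ICML, n.d.

Bloom, B. H. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 1970.

Borobia, H., Seguí-Mas, E., and Tormo-Carbó, G. Near-floor geometry is generic: Leverage dispersion in trained overcomplete codes. arXiv:2605.01192, 2026.

Clarkson, K. L., Ubaru, S., and Yang, E. Capacity analysis of vector symbolic architectures. arXiv:2301.10352, 2023.

Delsarte, P., Goethals, J.-M., and Seidel, J. J. Spherical codes and designs. *Geometriae Dedicata*, 1977.

Elhage, N., et al. Toy models of superposition. *Transformer Circuits Thread*, 2022.

Fletcher, A. K., Rangan, S., and Goyal, V. K. Necessary and sufficient conditions for sparsity pattern recovery. *IEEE Transactions on Information Theory*, 2009.

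Garg, N., Kleinberg, J., and Peng, K. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

Gripon, V., Heusel, J., Löwe, M., and Vermet, F. A comparative study of sparse associative memories. *Journal of Statistical Physics*, 2016.

Ivanitskiy, M. I., Jasper, J., King, E. J., and Mixon, D. G. Towards a mathematical theory of superposition. arXiv:2608.27540, 2026.

Li, X., Lin, L., Shi, D., Jiang, J., Gao, J., and Han, A. The ball and the box: Two geometries of computation in superposition. arXiv:2610.11744, 2026.

Vompa, E. High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556, 2026.

Welch, L. R. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 1974.

## A. Proof of Proposition 2

First we show that reliability passes to partial sums. Fix $i\in I$ and a set $J$ of indices other than $i$. Let $\xi_J=\sum_{j\in J}Y_jM_{ij}$, and let $\tau$ be $\tau_i$ minus a median of $\xi_i-\xi_J$. Since $\xi_J$ and $\xi_i-\xi_J$ are independent,
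$$\mathrm P(\xi_J\ge\tau)\le2Le^{-A},\qquad\mathrm P(\xi_J<\tau-1)\le2Le^{-B}.\tag{9}$$

Now take $J=\{j:j\sim i\}$, and abbreviate $\xi=\xi_J$ and $x_j=M_{ij}$. We use Cramér's change of measure. All error terms below are uniform in $i$ and $B'$.

Let $\psi(u)=\ln\mathrm Ee^{u(\xi-\mathrm E\xi)}$ for $0\le u\le KA$. In this range $e^{|ux_j|}\le L^{1/4}$, and $pL^{1/4}\to0$. Therefore
$$\psi''(u)=\sum_{j\in J}\frac{p(1-p)x_j^2e^{ux_j}}{(1-p+pe^{ux_j})^2}=(1+o(1))\,p\sum_{j\in J}x_j^2e^{ux_j}.$$
Integrating twice gives $\psi(u)=(1+o(1))\,p\sum_j\varphi(ux_j)$. We also get $\psi''(u)\le2L^{1/4}\psi''(r)$ for $0\le r\le u$, so
$$D(u):=u\psi'(u)-\psi(u)=\int_0^ur\psi''(r)\,dr\ge\frac{u^2\psi''(u)}{4L^{1/4}}.$$

Put $C=A$. The argument will use only $L/2\le C\le A$ and the tail bound $2Le^{-C}$. Let $u$ be the largest point of $(0,KA]$ with $D(u)\le C-C^{3/4}$.

Under the law tilted by $e^{u\xi}$, the variable $\xi-\mathrm E\xi$ has mean $\psi'(u)$ and variance $\psi''(u)\le5C^{5/4}/u^2$. By Chebyshev's inequality, it lies within $w=5C^{5/8}/u$ of that mean with tilted probability at least $4/5$. Undoing the tilt gives
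$$\mathrm P\big(\xi-\mathrm E\xi\ge\psi'(u)-w\big)\ge\tfrac45e^{-D(u)-uw}>2Le^{-C}.$$
By (9),
$$\tau-\mathrm E\xi\ge\psi'(u)-w=\frac{\psi(u)+D(u)-5C^{5/8}}u.$$
Either $D(u)=C-C^{3/4}$, or else $u=KA$ and $C/u\le1/K\to0$. In both cases,
$$\tau-\mathrm E\xi\ge(1-o(1))\,\frac{p\sum_j\varphi(ux_j)+A}u-o(1).$$

The same argument for $-\xi$, with $C=B'$, gives $v>0$ such that
$$\mathrm E\xi-\tau+1\ge(1-o(1))\,\frac{p\sum_j\varphi(-vx_j)+B'}v-o(1).$$
Adding the last two inequalities proves (2). $\square$

## B. Proof of Proposition 3

Fix $i\in I$ and $\ell\in[K/A,1]$. Put
$$J=\{j\ne i:M_{ij}\ge\ell\},\qquad\mu=p|J|,\qquad n=\lceil1/\ell\rceil\le2/\ell.$$
We claim that
$$\mu\le\frac8\ell\left(e^{-A\ell/4}+p\right).\tag{10}$$
This is immediate if $|J|<4n$, so suppose $|J|\ge4n$.

Take $\tau$ from (9). Let $\mathcal T$ be the family of sets $T\subseteq J$ with $|T|\le4\mu$ and $\sum_{j\in T}M_{ij}\ge\tau-1$. By (9) and Markov's inequality, the active subset of $J$ belongs to $\mathcal T$ with probability at least $1/2$.

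Adding any $n$ elements of $J\setminus T$ to a set $T\in\mathcal T$ raises its sum to at least $\tau$. It multiplies the probability of the set by at least $p^n$. Since $|T|\le4p|J|\le|J|/4$, there are at least $(|J|/2)^n/n!$ ways to add the elements. Each resulting set arises in at most $(4\mu+n)^n/n!$ ways. Therefore
$$2Le^{-A}\ge\mathrm P(\xi_J\ge\tau)\ge\frac12\left(\frac\mu{8\mu+2n}\right)^n.$$
As $4L\le e^{A/2}$, we obtain $\mu/(8\mu+2n)\le e^{-A\ell/4}$. The right side is at most $e^{-K/4}\le1/16$, so $\mu\le4ne^{-A\ell/4}$. This proves (10).

Now apply (10) at the levels $\ell=2^jK/A\le1$, for $j\ge0$. The sum in the proposition is at most
$$64\sum_\ell\ell^2\left(e^{-A\ell/4}+p\right)=o(A^{-2})+O(p)=o(A^{-2}).\qquad\square$$

## C. Proof of Proposition 4

Write $c=2-q\in(0,2)$, $\alpha=a-b=3\gamma$ and $\omega^\circ(y)=10^{-6}\min\{y^2,1\}$. Our hypotheses give
$$b^2/a^2\le\theta_0<0.574,\qquad s>a^2/2\ge1/c_0>0.16.$$

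**Elementary bounds.** Let $\rho(x)=x^2/(12+3|x|)$. For all real $x$,
$$h(x)\ge\frac1{1+|x|/2},\qquad h(x)\ge1+\frac x3+\rho(x).\tag{11}$$
For $x\ge0$, both follow from the power series of $h$. For $x=-r<0$, the first says that $g(r)=(2+r)e^{-r}-2+r$ is nonnegative. This holds because $g(0)=0$ and $g'(r)=1-(1+r)e^{-r}\ge0$. The second says that $G(r)=(24+6r)\varphi(-r)-12r^2+r^3$ is nonnegative. This holds because $G(0)=G'(0)=0$ and $G''=6g$.

In particular $R(y)\ge s^2y/6\ge y/240$ for $y\ge0$. The bound $R(y)\ge y/240$ is trivial for $y<0$.

For $0\le\eta\le2/9$, we also have
$$0.99\,\rho(x)\ge\eta|x|-5\eta^2.\tag{12}$$
Clearing the denominator, this asks that $(0.99-3\eta)x^2-\eta(12-15\eta)|x|+60\eta^2\ge0$. The discriminant is nonpositive when $225\eta^2+360\eta\le93.6$, which holds for $\eta\le2/9$.

**Step 1: a bound for negative overlaps.** Let $y\le0$, and define $s'$ by $1/s'=1/s+|y|/2$. By (11) and Cauchy–Schwarz,
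$$H(y)\ge s'+t\ge\frac{(a+b)^2}{a^2/s'+b^2/t}=\frac1{q+a^2|y|/2}.$$
Since $(2-q)(q+a^2|y|/2)\le(1+a^2|y|/4)^2$, we get $R(y)\ge1-a^2|y|/2$. Moreover $4\gamma=\frac43(a^2-b^2)\ge a^2/2+0.02$. Hence
$$R(y)\ge1+4\gamma y+\omega^\circ(y)\qquad\text{for }y\le0.\tag{13}$$

**Step 2: a bound for positive overlaps.** This step determines the constant $c_0$. Let $y>0$ and $\varphi^*(w)=(1+w)\ln(1+w)-w$. For $x\ge0$, define $W(x)\ge0$ by $2\varphi^*(W(x))=x^2$.

Young's inequality $\varphi(sy)\ge syw-\varphi^*(w)$, with $w=W(ay)$, gives
$$s\,h(sy)+a^2/s\ge2W(ay)/y.$$
Define $t'$ by $1/t'=1/t+y/2$, so that $t'<2/y$. By (11),
$$t\,h(-ty)+\frac{b^2}t\ge t'+\frac{b^2}{t'}-\frac{b^2y}2\ge V(b,y):=\begin{cases}2b-b^2y/2&\text{if }by\le2,\\2/y&\text{if }by\ge2.\end{cases}$$
Together these show that
$$H(y)-c\ge\Omega(a,y):=2W(ay)/y+V(1-a,y)-2.$$
The function $\Omega$ is continuous on $[a_0,1]\times(0,\infty)$. It tends to infinity with $y$, uniformly in $a$. We claim that it is positive except for a zero at $(a_0,y_0)$.

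Suppose $by\ge2$. Then $\Omega$ has the sign of $W(ay)-(y-1)$. With $\lambda=1/y\in(0,1)$, this is the sign of
$$\frac{a^2}2-\frac{\varphi^*(y-1)}{y^2}=\frac{a^2}2-\lambda(\lambda-1-\ln\lambda).$$
Since $a_0^2/2=1/c_0$ is the maximum of the subtracted term, the claim holds in this range.

Suppose $by<2$. Put $x=ay$ and $\kappa=b^2/(4a^2)<1/6$. Then $\Omega$ has the sign of $U(x)=x^2-2\varphi^*(x+\kappa x^2)$. If $b=0$, this is positive. Otherwise, observe that
$$\frac{U'(x)}{2(1+2\kappa x)}=\frac x{1+2\kappa x}-\ln(1+x+\kappa x^2).$$
The right side vanishes at $0$. For $x>0$, its derivative has the sign of
$$(1-6\kappa)+(\kappa-12\kappa^2)x-8\kappa^3x^2,$$
which is first positive and then negative. Thus $U$ first strictly increases and then strictly decreases. We have $U(0)=0$, and $U(2a/b)\ge0$ by the previous case. So $U>0$ in between, and the claim follows.

Since $c<2$, we conclude that
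$$R(y)\ge1+\Omega(a,y)/2\qquad\text{for }y>0.\tag{14}$$
Define $\omega_a(y)=\omega^\circ(y)$ for $y\le0$, and $\omega_a(y)=\min\{\omega^\circ(y),\Omega(a,y)/2\}$ for $y>0$. By compactness, this function has the properties stated in the proposition.

**Step 3: a bound depending on $(s,t)$.** Put $S=s+t$ and $Q=s^2+t^2$, and define $\epsilon$ by $c=S(1-\epsilon)$. Then
$$\epsilon S=S+q-2=\frac{(s-a)^2}s+\frac{(t-b)^2}t.$$
So $\epsilon\in[0,1)$, and Cauchy–Schwarz gives $|s-t-\alpha|\le S\sqrt\epsilon$. Let
$$\Delta=s^2-t^2-\alpha c=S(s-t-\alpha)+\alpha S\epsilon,\qquad\eta=\begin{cases}\Delta/(6Q)&\text{if }\Delta\ge0,\\2|\Delta|/(9Q)&\text{if }\Delta<0.\end{cases}$$
We check that $\eta\le2/9$ and $5\eta^2\le\epsilon$.

*Case $\Delta\ge0$.* Clearly $\Delta\le Q$. If $s-t\ge\alpha$, then
$$\Delta\le S^2\sqrt\epsilon+(s-t)S\sqrt\epsilon=2sS\sqrt\epsilon\le(1+\sqrt2)\,Q\sqrt\epsilon.$$
If $s-t<\alpha$, then $\Delta\le S(s-t)\epsilon\le Q\sqrt\epsilon$. Both requirements follow, since $5(1+\sqrt2)^2<36$.

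*Case $\Delta<0$.* Here $|\Delta|\le S^2\sqrt\epsilon\le2Q\sqrt\epsilon$, so $5\eta^2\le80\epsilon/81$. To obtain $|\Delta|\le Q$, it suffices to show $\alpha c\le2s^2$. By the AM–GM inequality,
$$2s^2+\alpha a^2/s\ge3(\alpha^2a^4/2)^{1/3}\ge2\alpha.$$
The last step uses $27a^4-16\alpha=(3a-2)^2(3a^2+4a+4)\ge0$. Since $c<2-a^2/s$, we get $\alpha c\le2s^2$.

Now apply (11) and (12) to both terms of $H$:
$$H(y)\ge S(1-5\eta^2)+\frac{s^2-t^2}3\,y+\eta Q|y|+\frac{s\,\rho(sy)}{100}.$$
The first term is at least $c$. The last is at least $2\omega^\circ(y)$, because $s>0.16$. Dividing by $c$ and writing $\beta=\Delta/(\alpha c)$, we obtain
$$R(y)\ge1+\gamma\sigma y+\omega^\circ(y),\tag{15}$$
where the slope $\sigma$ is as follows.

| | $y\ge0$ | $y\le0$ |
|---|---|---|
| $\beta\ge0$ | $1+3\beta/2$ | $1+\beta/2$ |
| $\beta<0$ | $1+\beta/3$ | $1+5\beta/3$ |

**Step 4: the choice of $z$.** Inequality (15) gives the desired bound for $y\ge0$ whenever $\sigma\ge z^2$. It gives the desired bound for $y\le0$ whenever $\sigma\le\nu(z)$.

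- If $\beta>7/2$, take $z=5/2$, so that $\nu(z)=4$. Use (15) for $y\ge0$ and (13) for $y\le0$.
- If $0\le\beta\le7/2$, take $z=\sqrt{1+3\beta/2}\in[1,5/2]$. Then $1+\beta/2=1+(z^2-1)/3\le2z-1=\nu(z)$.
- If $-3\le\beta<0$, take $z=\sqrt{1+\beta/3}\in[0,1)$. Then $1+5\beta/3=5z^2-4\le5z-4=\nu(z)$.
- If $\beta<-3$, take $z=0$, so that $\nu(z)=-4$. Use (14) for $y>0$ and (15) for $y\le0$. $\square$

## D. Proof of Theorem 2

We keep the notation of Section 3.4. Since $d=(1+o(1))k\Lambda$,
$$\frac p{\Lambda|I|}\,y_{ij}^2=(1+o(1))\,\frac d{N^2}M_{ij}^2.$$
The diagonal contributes total mass $O(d/N)=O(pA)\to0$. Let $\tilde\pi$ be the profile with each atom moved from $AM_{ij}$ to $y_{ij}$. Inequalities (7) and (8) show that
$$\tilde\pi(\mathbb R)\to1,\qquad\int\omega_a\,d\tilde\pi\to0.\tag{16}$$

Suppose $\theta<\theta_0$. Then $a\to1/(1+\sqrt\theta)>a_0$. By Proposition 4, $\omega_a$ stays bounded away from zero outside any neighborhood of $0$. Hence $\tilde\pi\to\delta_0$, and so $\pi\to\delta_0$.

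Suppose $\theta>\theta_0$. Then eventually $a=a_0$ and $\Lambda=c_0A$. For small fixed $\delta>0$, let $m_0$ and $m_1$ be the masses that $\tilde\pi$ places within $\delta$ of $0$ and of $y_0$. By (16) and Proposition 4, $m_0+m_1\to1$. It remains to show that $m_0\to0$.

So far we have used only the miss exponent $B_0=\theta_0A$. Apply Proposition 2 again with $B'=L$, and rescale as before. For each $i\in I$, we obtain a new pair $(s,t)$ for which (4) holds with $R_i$ replaced by
$$\tilde R(y)=\frac{H(y)}{2-\tilde q},\qquad\tilde q=\frac{a^2}s+\frac{\tilde b^2}t<2,\qquad\tilde b=\sqrt{2L/\Lambda}.$$
Here $\tilde b\le a$ and $\tilde b\to a_0\sqrt{\min\{\theta,1\}}>1-a_0=b$.

Since $\tilde q\ge q$, inequality (14) gives $\tilde R(y)\ge1$ for $y>0$. For $|y|\le\delta$, define $1/s'=1/s+|y|/2$ and $1/t'=1/t+|y|/2$. As in Step 1 of Appendix C,
$$H(y)\ge s'+t'\ge\frac{(a+\tilde b)^2}{\tilde q+\delta},\qquad\text{so}\qquad\tilde R(y)\ge\frac{(a+\tilde b)^2}{(1+\delta/2)^2}.$$
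For sufficiently small $\delta$, the last expression is at least $1+\epsilon_0$ for a fixed $\epsilon_0>0$.

The overlaps counted by $m_0$ and $m_1$ are all small, because $K\to\infty$. Averaging the new budget constraints over $i\in I$ therefore gives
$$(1+\epsilon_0)m_0+m_1\le1+o(1).$$
Thus $m_0\to0$ and $\tilde\pi\to\delta_{y_0}$. Finally, $AM_{ij}=\Gamma y_{ij}/c_0$ and $y_0/c_0=1-\lambda_0$, so $\pi\to\delta_{1-\lambda_0}$. $\square$
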